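\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\sgb}{\boldsymbol{\sigma}}
\newcommand{\rhb}{\boldsymbol{\rho}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Communication Lower Bound\\for Distributed Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

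\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents who share a $d$-dimensional contextual linear bandit with stochastic contexts for $T$ rounds. Amani, Lattimore, Gy\"orgy and Yang proved that an expected budget of fewer than $dN/64$ bits forces regret $\Omega(N\sqrt{dT})$. We give a short, elementary proof. Once the string that an agent receives is frozen, the agent becomes an isolated learner, whose performance is controlled by one application of the Cauchy--Schwarz inequality. A geometric series over all strings finishes the argument. The proof uses no mutual information or stopping times, holds for every $T\ge d$, and gives regret at least $N\sqrt{dT}/100$. We also give a self-contained proof that the bound is tight up to logarithmic factors, using a simplified version of their algorithm.
\end{abstract}

\section{INTRODUCTION}

A contextual bandit learner sees a set of actions in each round, picks one, and observes only the reward of its choice. When several learners face the same reward function, they can learn faster by pooling their observations. In the linear model with a fixed number of arms, $N$ isolated agents have total regret of order $N\sqrt{dT}$, and full cooperation lowers this to $\sqrt{dNT}$, up to logarithmic factors.

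\citet{amani} determined how much communication this saving requires. Their main theorem says that $dN/64$ bits are too few to improve on the isolated rate, and their algorithm DisBE-LUCB shows that $\tilde\Oc(dN)$ bits suffice for the cooperative rate. Their lower bound splits the problem into $dN/2$ two-armed bandits and tracks the information delivered to each. In this paper we prove the theorem without such a splitting, by summing over the strings that an agent could receive.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Vectors are bold, $\e_1,\dots,\e_d$ is the standard basis, $\|\x\|$ is the Euclidean norm, and $\|\x\|_A^2=\x^\top A\x$. The length of a finite binary string $w$, possibly empty, is $|w|$. Logarithms are natural unless a base is shown, and $\tilde\Oc$ hides logarithmic factors.

\subsection{Problem formulation}

In round $t\in[T]$, agent $i\in[N]$ sees a decision set $\Xc_t^i$ of $K$ vectors in $\R^d$. These sets are independent draws from a distribution $\Dc$. The agent picks $\x_t^i\in\Xc_t^i$ and observes a reward $y_t^i$, generated from fresh noise, with conditional mean $\ip{\thb_*,\x_t^i}$. The parameter $\thb_*$ is unknown. The following normalization is the one used by \citet{amani}.

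\begin{assumption}\label{a:bounded}
The parameter and all feature vectors lie in the Euclidean unit ball, all rewards lie in $[-1,1]$, and the agents know $\Dc$.
\end{assumption}

\paragraph{Communication.} Everything that agent $i$ receives during the run is encoded in a binary string $W^i$, and the communication cost in bits is at least $\sum_i|W^i|$. Thus, for measurable functions $f_t^i$ specified by the algorithm,
\begin{equation}\label{eq:rule}
\x_t^i=f_t^i\big(W^i,\ \omega^i,\ \Xc_1^i,y_1^i,\dots,\Xc_{t-1}^i,y_{t-1}^i,\ \Xc_t^i\big)\in\Xc_t^i .
\end{equation}
Here $\omega^i$ is a random seed that is independent of the environment and may be shared with other agents. On inputs that cannot occur, we let $f_t^i$ pick the first arm. Any information carried by arrival times or sender identities is part of $W^i$. The same accounting underlies \citet[Section 3.1]{amani}, who bound the information in an agent's messages by the number of bits it receives. We make no assumption on how $W^i$ is produced.

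\paragraph{Goal.} The agents seek to communicate little and to minimize the regret
\[
R_T=\E\sum_{i=1}^N\sum_{t=1}^T\Big(\max_{\x\in\Xc_t^i}\ip{\thb_*,\x}-\ip{\thb_*,\x_t^i}\Big).
\]

\subsection{Contributions}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.1cm}|p{6.1cm}|p{4.9cm}|}
\hline
 & \citet{amani} & This work\\ \hline
Horizon & $T\ge 4d\log 8$ & $T\ge d$\\ \hline
Expected bits & $dN/64$ & $dN/64$\\ \hline
Regret at least & $N\sqrt{dT}/2500$ & $N\sqrt{dT}/100$\\ \hline
Single-agent step & Pinsker's inequality, data processing and divergence bounds, with side information & Cauchy--Schwarz, without side information\\ \hline
Messages & Mutual information for each agent and block; selection of half of the pairs & A geometric series\\ \hline
Random contexts & Infinite extension of the run, stopping times and a Chernoff bound & A second moment\\ \hline
\end{tabular}
\caption{The two proofs of the lower bound.}\label{tab}
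\end{table}

\paragraph{A short proof of the lower bound.} Section~\ref{s:lower} proves Theorem~1 of \citet{amani} from first principles, for a wider range of $T$ and with a better constant (Table~\ref{tab}). Their hard instances have two arms and Gaussian noise, and the parameter leaves the unit ball when $T<d^2/128$. Our argument covers that setting. It also gives hard instances that satisfy Assumption~\ref{a:bounded} for every $T\ge d$.

\paragraph{A short proof of tightness.} Section~\ref{s:upper}, which is independent of Section~\ref{s:lower}, recovers the matching upper bound. We replace the exploration routine of DisBE-LUCB by a determinant maximization. This removes the use of matrix concentration, the design theorem of \citet{ruan}, and the requirement $T\ge\tilde\Omega(d^{22})$.

\section{RELATED WORK}

\paragraph{Lower bounds on communication cost.} For multi-armed bandits, \citet{wang} obtained an $\Omega(N)$ bound by turning a protocol into a single-agent algorithm. The $\Omega(dN)$ bound is due to \citet{amani}, whose proof is the closest work to ours and the only earlier proof of it that we know. \citet{salgia} bound the bits needed for sublinear regret when the action set is the unit ball, and \citet{lau} treat one bit of feedback per batch. \citet{shufaro} relate Bayesian regret to the information available to a single learner. These last three works concern different models.

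\paragraph{Origins of the technique.} From \citet{amani} we keep the idea of independent hidden signs probed by random contexts. Hypercube instances are standard \citep[Chapter 24]{ls}, as is comparison with an uninformative environment \citep{auer}. Our use of Cauchy--Schwarz is a form of the $\chi^2$ method for Bayes risk \citep{chen}. Paying for a data-dependent string by summing over its possible values is the description-length argument of learning theory and adaptive data analysis \citep{blumer,dwork}. Our contribution is to combine these ideas so that the decomposition into two-armed problems is unnecessary.

\paragraph{Batch elimination and optimal design.} Schedules with doubly logarithmic numbers of batches appear in \citet{cesa} and \citet{gao}. Exploration policies for stochastic contexts were constructed by \citet{ruan} and \citet{zanette}. Lemma~\ref{l:design} below is the argument of \citet{kw} applied to policies; related extensions appear in \citet{huang} and \citet{qiao}. The idea of using the expected Gram matrix, so that only $d$-dimensional vectors need to be sent, belongs to \citet{amani}.

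\section{LOWER BOUND ON COMMUNICATION COST}\label{s:lower}

The following statement contains Theorem~1 of \citet{amani}.

\begin{theorem}\label{t:lower}
Let $T\ge d$. If an algorithm communicates at most $dN/64$ bits in expectation on every instance, then on some instance with stochastic contexts
\[
R_T\ \ge\ \frac{N\sqrt{dT}}{100}.
\]
This holds even if $\Dc$ is known, and within each of the following classes:
\begin{enumerate}
\item[(a)] instances with $K=2$ and standard Gaussian noise;
\item[(b)] instances with $K=2^{\lceil d^2/(64T)\rceil}$ that satisfy Assumption~\ref{a:bounded}.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{t:lower}}

\paragraph{The construction.} Let $k=1$ in case (a) and $k=\lceil d^2/(64T)\rceil\le d$ in case (b). Draw $\sgb$ uniformly from $\{\pm1\}^d$, and set
\[
\Delta=\frac18\sqrt{\frac dT},\qquad \thb_*=\frac{\Delta}{\sqrt k}\,\sgb .
\]
A decision set consists of all vectors with entries $\pm1/\sqrt k$ on a uniformly random $k$-subset of $[d]$ and zeros elsewhere. For $k=1$ it is simply $\{\e_j,-\e_j\}$ with $j$ uniform. Every arm has mean $\mu\in[-\Delta,\Delta]$, and the best arm has mean $\Delta$.

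In case (a) the reward is $\mu+\eta$ with $\eta\sim\mathcal N(0,1)$. In case (b) it is $\operatorname{sign}(\mu+\eta)$ with $\eta$ uniform on $[-1,1]$, which also has mean $\mu$. Since $\|\thb_*\|^2=d^2/(64kT)$, Assumption~\ref{a:bounded} holds in case (b). Expectations in this section include the draw of $\sgb$.

\begin{lemma}\label{l:single}
Suppose a single learner plays this bandit for $T$ rounds and receives no messages. If $\ub\in\R^d$ is any function of its history (its seed, decision sets and rewards), then
\[
\E\, e^{\ip{\sgb,\ub}-\|\ub\|^2}\le e^{d/128}.
\]
\end{lemma}

\begin{proof}
Let $\Q$ be the joint law of $\sgb$ and the history when every reward is generated with $\mu=0$. Under $\Q$ the signs are independent of $\ub$, so $\cosh z\le e^{z^2/2}$ gives
\[
\E_\Q\, e^{2\ip{\sgb,\ub}-2\|\ub\|^2}=\E_\Q\prod_{j=1}^d\cosh(2u_j)\,e^{-2u_j^2}\le1 .
\]
Put $\mu_t=\ip{\thb_*,\x_t}$. The true law has density $L=\prod_{t=1}^T L_t$ with respect to $\Q$, where $L_t=e^{\mu_ty_t-\mu_t^2/2}$ in case (a) and $L_t=1+\mu_ty_t$ in case (b). Given $\sgb$ and everything preceding $y_t$, the $\Q$-mean of $L_t^2$ is $e^{\mu_t^2}$ or $1+\mu_t^2$, respectively. Both are at most $e^{\Delta^2}$, so $\E_\Q L^2\le e^{T\Delta^2}=e^{d/64}$. Now apply Cauchy--Schwarz to $\E_\Q\big[L\,e^{\ip{\sgb,\ub}-\|\ub\|^2}\big]$.
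\end{proof}

\paragraph{Bayesian regret.} It is enough to bound from below the average $BR_T$ of the regret over $\sgb$. Because the best mean is always $\Delta$,
\begin{equation}\label{eq:regret}
BR_T=\Delta T\sum_{i=1}^N\Big(1-\frac4d\,\E\ip{\sgb,\ub^i}\Big),
\qquad\text{where}\quad \ub^i=\frac{d}{4T\sqrt k}\sum_{t=1}^T\x_t^i .
\end{equation}
Whichever arms are chosen, $\ip{\x_s^i,\x_t^i}$ is at most $1/k$ times the number of coordinates common to the two supports. For $s\ne t$ that number has mean $k^2/d$. Since $T\ge d$,
\begin{equation}\label{eq:norm}
\E\|\ub^i\|^2\le\frac{d^2}{16T^2k}\Big(T+T^2\,\frac kd\Big)\le\frac d8 .
\end{equation}

\paragraph{Reduction to a single agent.} Fix $i$. For each binary string $w$, replace $W^i$ in \eqref{eq:rule} by the constant $w$. This defines a learner that receives no messages. Run it with the same $\sgb$ and with the seed, decision sets and noise variables of agent $i$. Let $\ub_w$ be the vector formed from its actions as in \eqref{eq:regret}. We have not conditioned on $W^i$, so Lemma~\ref{l:single} applies to each $\ub_w$.

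On the event $W^i=w$, induction on $t$ shows that this learner has the same actions and rewards as agent $i$, so $\ub^i=\ub_w$. Bounding one nonnegative term by the sum of all of them, we get
\begin{equation}\label{eq:sum}
\E\Big[64^{-|W^i|}\,e^{\ip{\sgb,\ub^i}-\|\ub^i\|^2}\Big]
\le\sum_w64^{-|w|}\,\E\, e^{\ip{\sgb,\ub_w}-\|\ub_w\|^2}
\le e^{d/128}\sum_{\ell\ge0}\Big(\frac2{64}\Big)^{\ell}
=\frac{32}{31}\,e^{d/128}.
\end{equation}
Take logarithms in \eqref{eq:sum}. Jensen's inequality and \eqref{eq:norm} give
\[
\E\ip{\sgb,\ub^i}\le\frac d8+\E|W^i|\log64+\frac d{128}+\log\frac{32}{31}.
\]
The average of $\E|W^i|$ over the agents is at most $d/64$. As $d\ge1$,
\[
\frac1{dN}\sum_{i=1}^N\E\ip{\sgb,\ub^i}
\le\frac18+\frac{\log64}{64}+\frac1{128}+\log\frac{32}{31}
\le0.125+0.065+0.008+0.032=0.23 .
\]
By \eqref{eq:regret}, $BR_T\ge0.08\,N\Delta T=N\sqrt{dT}/100$. \qed

\begin{remark}
Inequality \eqref{eq:sum} allows messages to depend on the recipient's own rewards. Such dependence needs care if the information in the messages and in the rewards is bounded separately and then added, as in \citet[Appendix A]{amani}. For example, the product of a hidden sign and the sign of a pure-noise reward is independent of the hidden sign, yet reveals it to the agent who saw that reward.
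\end{remark}

\begin{remark}
Case (b) has two arms whenever $T\ge d^2/64$. Some growth of $K$ is necessary at short horizons. Under Assumption~\ref{a:bounded}, an isolated agent can attain regret $\tilde\Oc(\sqrt K\,T^{3/4})$ in any dimension \citep{foster}. For $K=2$ and $T$ comparable to $d$, this is $o(\sqrt{dT})$.
\end{remark}

\section{AN ALGORITHM THAT MATCHES THE LOWER BOUND}\label{s:upper}

We now show that Theorem~\ref{t:lower} is tight up to logarithmic factors. The algorithm is a variant of DisBE-LUCB in which all agents use one exploration policy, computed from the known distribution $\Dc$. The guarantee below is for this variant, and we make no claim about its running time.

\subsection{Overview}

Assume $NT\ge4d$ and fix $\delta\in(0,1)$. Divide the rounds into batches of lengths
\[
T_1=\big\lceil\sqrt{dT/N}\,\big\rceil,\qquad T_{m+1}=\big\lceil\sqrt{TT_m}\,\big\rceil,
\]
shortening the last batch so that it ends at round $T$. Let $M$ be the number of batches, $n_m=NT_m$ and $\lambda=\log(2KMNT/\delta)\ge1$.

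The agents maintain a common rule that assigns to each decision set $\Xc$ a nonempty set $\Xc^{(m)}\subseteq\Xc$ of surviving arms, starting from $\Xc^{(1)}=\Xc$. Batch $m$ has three steps, of which the last batch needs only the first.

\begin{enumerate}
\item \emph{Explore.} Among the randomized policies that pick from $\Xc^{(m)}$, let $\pi_m$ maximize the determinant of
\[
\Lambda_m(\pi)=\lambda I+n_m\,\E_{\Xc\sim\Dc}\,\E_{\x\sim\pi(\Xc)}[\x\x^\top],
\]
with ties broken identically by all agents. Write $\Lambda_m=\Lambda_m(\pi_m)$. Every agent plays $\pi_m$ throughout the batch, randomizing independently.

\item \emph{Communicate.} Agent $i$ sums $\x_t^iy_t^i$ over the batch, rounds each entry to the nearest multiple of $1/(dN)$, and sends the result to a server. The server returns the sum $\bb_m$ of the $N$ vectors to every agent.

\item \emph{Eliminate.} With $\hat\thb_m=\Lambda_m^{-1}\bb_m$ and $\epsilon_m(\Xc)=4\sqrt\lambda\max_{\x\in\Xc^{(m)}}\|\x\|_{\Lambda_m^{-1}}$, define
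\[
\Xc^{(m+1)}=\Big\{\x\in\Xc^{(m)}:\ \max_{\z\in\Xc^{(m)}}\ip{\hat\thb_m,\z-\x}\le2\epsilon_m(\Xc)\Big\}.
\]
\end{enumerate}

\subsection{Theoretical results}

Let $r_m$ be the expected one-round regret of $\pi_m$ on a fresh decision set, and put $\bar R_T=\sum_mn_mr_m$. This is the context-averaged regret that \citet{amani} bound with high probability, and $\E\bar R_T=R_T$.

\begin{theorem}\label{t:upper}
Under Assumption~\ref{a:bounded}, with $NT\ge4d$, we have $M\le1+\lceil\log_2\log_2(NT/d)\rceil$ and
\[
R_T\le2N+32M\sqrt{dNT\log(2KMNT/\delta)} .
\]
The same bound holds for $\bar R_T$ with probability at least $1-\delta$. At most $2dNM$ numbers are transmitted, each of $\Oc(\log(dNT))$ bits.
\end{theorem}

The term $2N$ is dominated by the second term when $N\le dT$. No algorithm avoids a term of order $N$: with arms $\pm\e_1$ and $\thb_*$ uniform on $\{\pm\e_1\}$, the first round alone costs $N$ on average.

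\subsection{Proof of Theorem~\ref{t:upper}}

We use two lemmas, proved in Appendices~\ref{app:design} and~\ref{app:conf}.

\begin{lemma}[Design]\label{l:design}
The maximizer $\pi_m$ exists, and $\E_{\Xc\sim\Dc}\max_{\x\in\Xc^{(m)}}\|\x\|^2_{\Lambda_m^{-1}}\le d/n_m$.
\end{lemma}

\begin{lemma}[Confidence intervals]\label{l:conf}
For each fixed $\x\in\R^d$ and $m<M$, with probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:conf}
|\ip{\x,\hat\thb_m-\thb_*}|\le4\sqrt\lambda\,\|\x\|_{\Lambda_m^{-1}} .
\end{equation}
\end{lemma}

Call a decision set \emph{good} if \eqref{eq:conf} holds for all its arms and all $m<M$. Let $p$ be the $\Dc$-measure of the remaining sets, which is a random variable. Lemma~\ref{l:conf}, a union bound and Fubini's theorem give $\E[NTp]\le2KMNTe^{-\lambda}=\delta$.

In a good set $\Xc$, the vector $\hat\thb_m$ estimates the mean of every arm in $\Xc^{(m)}$ to within $\epsilon_m(\Xc)$. By induction the best arm is never eliminated, and every arm in $\Xc^{(m+1)}$ has mean within $4\epsilon_m(\Xc)$ of the best. In any set, the regret of one round is at most $2$. By Lemma~\ref{l:design} and Jensen's inequality,
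\[
r_{m+1}\le16\sqrt{\lambda d/n_m}+2p .
\]
The schedule satisfies $n_1\le N+\sqrt{dNT}$ and $n_{m+1}\le2\sqrt{NTn_m}$. Hence
\[
\bar R_T\le2N+2\sqrt{dNT}+32(M-1)\sqrt{\lambda dNT}+2NTp .
\]
The last term is at most $2$ in expectation. By Markov's inequality, it is also at most $2$ with probability at least $1-\delta$. This proves both regret bounds.

Before shortening, the lengths satisfy $T_m\ge T\,(d/(NT))^{2^{-m}}$ by induction. This is at least $T/2$ once $m\ge\log_2\log_2(NT/d)$, and two such batches exhaust the horizon, which bounds $M$. Finally, each batch transmits at most $2dN$ numbers, all multiples of $1/(dN)$ in $[-NT,NT]$. \qed

\section{CONCLUSION}

The $\Omega(dN)$ communication bound of \citet{amani} follows from an exponential moment bound for one isolated learner and a sum over the strings that an agent might receive. When the context distribution is known, a nearly matching upper bound needs only a determinant maximization and scalar concentration. We have not revisited their extensions to estimated context distributions or to networks without a server.

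\begin{thebibliography}{99}

\bibitem[Amani et~al.(2022)]{amani}
S.~Amani, T.~Lattimore, A.~Gy\"orgy and L.~F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. arXiv:2205.13170, 2022. Also in \emph{ICML}, 2023. Numbering and constants refer to the arXiv version.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Blumer et~al.(1987)]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Cesa-Bianchi et~al.(2013)]{cesa}
N.~Cesa-Bianchi, O.~Dekel and O.~Shamir. Online learning with switching costs and other adaptive adversaries. In \emph{NeurIPS}, 2013.

\bibitem[Chen et~al.(2016)]{chen}
X.~Chen, A.~Guntuboyina and Y.~Zhang. On Bayes risk lower bounds. \emph{Journal of Machine Learning Research}, 17, 2016.

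\bibitem[Dwork et~al.(2015)]{dwork}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem[Foster and Rakhlin(2020)]{foster}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Gao et~al.(2019)]{gao}
Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. In \emph{NeurIPS}, 2019.

\bibitem[Huang et~al.(2021)]{huang}
R.~Huang, W.~Wu, J.~Yang and C.~Shen. Federated linear contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem[Kiefer and Wolfowitz(1960)]{kw}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

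\bibitem[Lau et~al.(2026)]{lau}
I.~Lau, D.~McMorrow, K.~Jamieson and J.~Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.

\bibitem[Qiao and Wang(2022)]{qiao}
D.~Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701, 2022.

\bibitem[Ruan et~al.(2021)]{ruan}
Y.~Ruan, J.~Yang and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. In \emph{STOC}, 2021.

\bibitem[Salgia and Zhao(2023)]{salgia}
S.~Salgia and Q.~Zhao. Distributed linear bandits under communication constraints. In \emph{ICML}, 2023.

\bibitem[Shufaro et~al.(2024)]{shufaro}
I.~Shufaro, N.~Merlis, N.~Weinberger and S.~Mannor. On bits and bandits: Quantifying the regret-information trade-off. arXiv:2405.16581, 2024.

\bibitem[Wang et~al.(2019)]{wang}
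Y.~Wang, J.~Hu, X.~Chen and L.~Wang. Distributed bandit learning: Near-optimal regret with efficient communication. arXiv:1904.06309, 2019.

\bibitem[Zanette et~al.(2021)]{zanette}
A.~Zanette, K.~Dong, J.~Lee and E.~Brunskill. Design of experiments for stochastic contextual linear bandits. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix

\section{PROOF OF LEMMA~\ref{l:design}}\label{app:design}

A policy assigns to each decision set a probability vector in $\R^K$ supported on the surviving arms. The policies form a closed, bounded, convex subset of $L^2(\Dc;\R^K)$, which is therefore weakly compact. The map $\pi\mapsto\Lambda_m(\pi)$ is affine and weakly continuous, so the determinant attains its maximum.

Let $\pi'$ pick the first arm in $\Xc^{(m)}$ that maximizes $\|\x\|_{\Lambda_m^{-1}}$. By optimality, the derivative of $\log\det\Lambda_m((1-s)\pi_m+s\pi')$ at $s=0$ is nonpositive. This derivative equals $\operatorname{tr}(\Lambda_m^{-1}\Lambda_m(\pi'))-d$. Hence
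\[
d\ \ge\ \operatorname{tr}\big(\Lambda_m^{-1}\Lambda_m(\pi')\big)\ \ge\ n_m\,\E_{\Xc\sim\Dc}\max_{\x\in\Xc^{(m)}}\|\x\|_{\Lambda_m^{-1}}^2 ,
\]
as claimed. \qed

\section{PROOF OF LEMMA~\ref{l:conf}}\label{app:conf}

We may assume $\x\ne0$. Condition on the earlier batches. The $n_m$ feature--reward pairs $(\x_s,y_s)$ of batch $m$ are then independent, and $\sum_s\E[\x_sy_s]=(\Lambda_m-\lambda I)\thb_*$. Also $\bb_m=\sum_s\x_sy_s+\rhb$, where the rounding error satisfies $\|\rhb\|\le1$. Put
\[
\vb=\frac{\sqrt\lambda\,\Lambda_m^{-1}\x}{\|\x\|_{\Lambda_m^{-1}}},\qquad
\xi_s=\ip{\vb,\x_s}\,y_s,\qquad S=\sum_s(\xi_s-\E\xi_s).
\]
Since $\vb^\top\Lambda_m\vb=\lambda$ and $\Lambda_m\succeq\lambda I$, we have $\|\vb\|\le1$, $|\xi_s|\le1$ and $\sum_s\E\xi_s^2\le\lambda$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\E e^{\pm(\xi_s-\E\xi_s)}\le e^{\E\xi_s^2}$, so $\E e^{\pm S}\le e^\lambda$. By Markov's inequality, $|S|\le2\lambda$ with probability at least $1-2e^{-\lambda}$. On this event,
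\[
\frac{\sqrt\lambda\,|\ip{\x,\hat\thb_m-\thb_*}|}{\|\x\|_{\Lambda_m^{-1}}}
=|\ip{\vb,\bb_m-\Lambda_m\thb_*}|
=|S+\ip{\vb,\rhb-\lambda\thb_*}|
\le2\lambda+1+\lambda\le4\lambda ,
\]
which is \eqref{eq:conf}. \qed

\end{document}
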